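# The Size of Exact Bootstrap Robust Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas and Van Parys protect nearest neighbors prescriptions against overfitting with a relative entropy ball. They write the resulting budget with $O(n^2)$ exponential cones for $n$ observations. We show that no convex formulation that is exact for all loss vectors does essentially better, even if semidefinite and all other convex semialgebraic constraints are free. Assume distinct observations, positive weights, $4\le k<n$ neighbors and a rational radius below an explicit threshold. Once infeasible neighborhoods are dropped, their formulation is then optimal up to five cones per neighborhood. Other small cones do not change the order of growth. For a fixed radius and $k$ proportional to $n$, the least number of arbitrary convex cones of dimension at most $q$ is $\Theta(n^2/q^2)$ for $3\le q\le n$. The proofs combine Ax's transcendence theorem with an argument on chains of faces. Exactness is essential: for unit weights, a conservative approximation of fixed accuracy has nearly linear size.

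## 1 Introduction

A decision $z$ in a context $x_0$ can be judged by its average loss on the $k$ historical observations closest to $x_0$. Minimizing this average invites overfitting. Bertsimas and Van Parys (2017) minimize instead its worst case over all reweightings of the data in a relative entropy ball. They prove that this budget is rarely exceeded on bootstrap data.

Number the $n$ training observations, assumed distinct, by increasing distance from $x_0$. Let $\ell_i=L(z,\bar y_i)$ be the loss on observation $i$ and $w_i>0$ its weight. Plain nearest neighbors learning has $w_i=1$. We describe a reweighting by the vector $u$ of its probabilities multiplied by $n$. The reweightings whose neighborhood ends at observation $j$ form the polytope
$$
\mathcal P_j=\Big\{u\in\mathbb R^n_+:\ \sum_{i\le n}u_i=n,\quad \sum_{i<j}u_i\le k-1,\quad \sum_{i\le j}u_i\ge k\Big\}.
$$
For a robustness radius $r$, put $t=nr$ and
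$$
H(u)=\sum_i u_i\log u_i,\qquad \mathcal U_j=\{u\in\mathcal P_j:H(u)\le t\},\qquad W=\{j:\mathcal U_j\neq\emptyset\}.
$$
The bootstrap robust budget (Bertsimas and Van Parys 2017, Theorem 2) is
$$
c(\ell)=\max_{j\in W}c^j(\ell),\qquad c^j(\ell)=\max_{u\in\mathcal U_j}\frac{\sum_{i\le j}w_i\ell_iu_i}{\sum_{i\le j}w_iu_i}. \tag{1}
$$

In their Section 4.3, Bertsimas and Van Parys dualize each $c^j$ separately and point out that $O(n^2)$ exponential terms remain. Their robust Nadaraya–Watson budget needs only $n$. Consecutive neighborhoods differ in a single observation, so one may hope to share most of the terms. We determine how many can be saved.

### 1.1 Lower Bounds on Formulations

We know of no earlier lower bound for the budget (1). Three lines of work come closest, and we borrow from each.

*Facial obstructions:* Gouveia, Parrilo and Thomas (2013) developed the theory of conic lifts, which Fawzi et al. (2022) survey. Comparing lengths of chains of faces gives bounds that are at most linear in the dimension. Fawzi (2019), Averkov (2019) and Saunderson (2020) use neighborliness to show that certain sets have no lift over small cones at all. These arguments restrict every constraint in the formulation, whereas we leave semialgebraic constraints unrestricted. From Averkov and Saunderson we take the device of adding points of a cone and following the smallest face that contains the sum.

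*Parameter counting:* Fiorini, Rothvoß and Tiwary (2012) bound the extension complexity of polygons with algebraically independent coordinates by counting the coefficients of a formulation. See also Kwan, Sauermann and Zhao (2022). We count transcendental numbers as well. Our data may be rational, however, and our formulations may have any finite number of real coefficients. We therefore count the parameters of dual multipliers at one boundary point.

*Functional transcendence:* We use the theorem of Ax (1971) in the form given by Kirby (2010), as do Bays, Kirby and Wilkie (2010). No unproved conjecture is involved.

### 1.2 Motivating Example

Counting the terms of a formula proves nothing about the size of formulations. The constraints
$$
\sum_{i\le j}e^{a_i+b_j}\le1,\qquad j=1,\dots,n,
$$
contain $n(n+1)/2$ exponentials. Yet they are equivalent to the existence of $\tau$ with $\tau_1\ge a_1$, $\tau_j\ge\log(e^{\tau_{j-1}}+e^{a_j})$ and $\tau_j+b_j\le0$. This takes fewer than $2n$ exponential cones.

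The dual of (1) has the same nested sums, but its exponents contain products $\lambda_ja_i$, with a separate multiplier $\lambda_j$ for each neighborhood. These multipliers are auxiliary variables, which another formulation need not use. A lower bound must show that the multipliers are unrelated to each other, and that every formulation has to reproduce their effect.

### 1.3 Main Contributions

The following statements hold under Assumption 1 below.

1. The least number of exponential cones in an exact formulation lies between $\sum_{j\in W}(j-4)$ and $\sum_{j\in W}(j+1)$, even when convex semialgebraic constraints are free (Theorem 1).
2. An exact formulation with arbitrary closed convex cones of dimensions $q_1,\dots,q_M$ satisfies $\sum_l\binom{q_l}{2}\ge\sum_{j\in W}(j-4)$ (Theorem 2). For fixed $r$ and $k$ proportional to $n$, the resulting trade-off between the number and the dimension of the cones is tight up to constants.
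3. For unit weights and losses in $[0,1]$, a conic program of size $O(\varepsilon^{-1}n\log^2n)$ bounds $c$ from above with error at most $\varepsilon\sqrt{2nr/k}$ (Theorem 3).

Like the original formulation, the formulations we consider treat the losses as free inputs. The lower bounds do not cover formulations tailored to one loss function, or iterative algorithms.

## 2 Exact Formulations

Write $\mathrm{kl}(p,p')=p\log\frac p{p'}+(1-p)\log\frac{1-p}{1-p'}$. The smallest radius at which neighborhood $j$ is feasible is
$$
r^j=\frac1n\min_{u\in\mathcal P_j}H(u)=\begin{cases}\mathrm{kl}\big(\frac kn,\frac jn\big),&j\le k,\\[2pt] \mathrm{kl}\big(\frac{k-1}n,\frac{j-1}n\big),&j\ge k.\end{cases} \tag{2}
$$
Indeed, the log-sum inequality gives the lower bounds. For $j\le k$ equality holds when mass $k$ is spread evenly on the first $j$ points and the rest evenly on the others. For $j\ge k$ use mass $k-1$ on the first $j-1$ points.

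**Assumption 1 (Parameters).** The observations are distinct, the weights are positive, $4\le k<n$, and $r$ is rational with $0<r<\mathrm{kl}(k/n,3/n)$.

This assumption is in force throughout. By (2), the set $W$ is an interval
$$
W=\{d+1,\dots,d+m\},\qquad d\ge3 .
$$
Rationality is used only to ensure, by the Hermite–Lindemann theorem, that $e^t$ is transcendental. Since $e^{nr^j}$ is rational, we have $r>r^j$ for every $j\in W$. Hence $\mathcal P_j$ contains a strictly positive vector with $H(u)<t$.

**Definition 1 (Exact Formulation).** An exact formulation of $c$ consists of closed convex cones $K_l\subseteq\mathbb R^{q_l}$, $l=1,\dots,M$, called *atoms*, and a convex semialgebraic set $S$. They must satisfy, for all $\ell\in[0,1]^n$ and $\alpha\in\mathbb R$,
$$
c(\ell)\le\alpha\iff\exists\,y\in K_1\times\dots\times K_M:\ (\ell,\alpha,y)\in S .
$$

The formulation may depend on $n,k,r,w$ in any way. Projections of semialgebraic sets are semialgebraic. So $S$ absorbs any finite number of auxiliary variables and of linear, second-order cone or semidefinite constraints. After homogenization, any closed convex constraint on $q-1$ variables is an atom of dimension $q$. The exponential cone is
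$$
K_{\exp}=\mathrm{cl}\{y\in\mathbb R^3:\ y_2>0,\ y_2e^{y_1/y_2}\le y_3\}.
$$

Substituting $a_i=w_i(\ell_i-\alpha)$ removes the weights. We have $c(\ell)\le\alpha$ exactly when $a$ lies in the cone
$$
\Gamma=\{a\in\mathbb R^n: g_j(a)\le0\ \ \forall j\in W\},\qquad g_j(a)=\max_{u\in\mathcal U_j}\sum_{i\le j}a_iu_i .
$$

Let $\psi(b,\nu)=\sup_{u\ge0}(bu-\nu u\log u)$, which equals $\nu e^{b/\nu-1}$ for $\nu>0$. The inequality $\psi(b,\nu)\le\tau$ says that $(b-\nu,\nu,\tau)\in K_{\exp}$. By Lagrange duality under Slater's condition, $g_j(a)\le0$ holds if and only if there are $\nu,\eta_1,\eta_2\ge0$ and $\kappa\in\mathbb R$ with
$$
\begin{aligned}
\sum_{i<j}\psi(a_i+\eta_1-\eta_2-\kappa,\nu)+\psi(a_j+\eta_1-\kappa,\nu)+(n-j)\,\psi(-\kappa,\nu)&\\
{}+t\nu+n\kappa-k\eta_1+(k-1)\eta_2&\le0 .
\end{aligned}\tag{3}
$$
The term with factor $n-j$ is omitted when $j=n$. This is Lemma 1 of Bertsimas and Van Parys (2017) in conic form. It uses at most $j+1$ exponential cones for neighborhood $j$.

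## 3 Worst-Case Distributions at a Common Tie

We construct a point of $\Gamma$ at which all $m$ constraints are tight. We first describe the worst-case distribution of one tight constraint. The proof is in Appendix B.1.

**Lemma 1 (Worst-Case Distributions).** Let $j\in W$, let $a_1,\dots,a_{j-1}$ be pairwise distinct, and let $g_j(a)=0$. Then the maximizer $u$ in $g_j(a)$ is unique and strictly positive. There are $\lambda>0$ and a polynomial $P(X_1,\dots,X_j)$ such that the numbers $x_i=e^{\lambda a_i}$ satisfy
$$
P(x)=e^{-t},\qquad u_i=\frac{x_i}{P(x)}\frac{\partial P}{\partial X_i}(x)\quad(i\le j),\qquad \sum_{i\le j}a_iu_i=0. \tag{4}
$$
With $Z=X_1+\dots+X_{j-1}$, the polynomial $P$ is a positive rational multiple of one of
$$
(Z+X_j+n-j)^n,\qquad (Z+X_j)^k,\qquad Z^{k-1}(X_j+n-j)^{n-k+1},\qquad Z^{k-1}X_j. \tag{5}
$$
In particular, $u_i/u_1=e^{\lambda(a_i-a_1)}$ for $i<j$.

We write $\mathrm{td}(\xi/F)$ for the transcendence degree of $F(\xi)$ over a field $F$. We write $\mathrm{ldim}(\xi/E)$ for the dimension of the rational span of $\xi$ modulo the rational span of $E$. Exponentials of tuples are taken entrywise. The next lemma is a known consequence of Ax's theorem, derived in Appendix A.

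**Lemma 2 (Generic Losses).** Every finite subset of $\mathbb R$ lies in a field $C\subset\mathbb R$, closed under $\exp$, with the following property. There are $a_1,\dots,a_d\in\mathbb R$ such that every finite real tuple $\xi$ satisfies
$$
\mathrm{td}(a_1,\dots,a_d,\xi,e^\xi/C)\ \ge\ d+\mathrm{ldim}(\xi/C). \tag{6}
$$

Fix such $C$ and $a_1,\dots,a_d$, and note that $e^{-t}\in C$. The function $g_j$ depends only on $a_1,\dots,a_j$. Since $1\le u_j\le n$ on $\mathcal P_j$, it is a continuous increasing bijection of $\mathbb R$ as a function of $a_j$. We can therefore choose $a_{d+1},\dots,a_{d+m}$ in turn so that
$$
g_j(a)=0\qquad\text{for all }j\in W .
$$
Set the remaining coordinates to zero and call $a$ the *common tie*.

The common tie has only $d$ free coordinates. Nevertheless, no algebraic relation holds among its first $d+m$ coordinates and its multipliers. We defer the proof to Appendix B.2.

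**Proposition 1 (Independence).** At the common tie, Lemma 1 applies to every $j\in W$ and yields multipliers $\lambda_j$. The $d+2m$ numbers $a_1,\dots,a_{d+m},\lambda_{d+1},\dots,\lambda_{d+m}$ are algebraically independent over $C$.

## 4 Optimal Formulation Size

### 4.1 Chains of Faces

A formulation must produce all $m$ worst-case distributions as normal vectors at the common tie. It may use the same atom with a different dual multiplier for each of them, so counting multipliers loses a factor $m$. We show that one chain of faces per atom already determines all $m$ normals up to an algebraic extension.

A linear subspace is *defined over* a field $R\subseteq\mathbb R$ if it has a basis with coordinates in $R$. We write $K^\circ$ for the polar of a cone $K$.

**Proposition 2 (One Chain per Atom).** Let
$$
\Gamma'=\Big\{a'\in\mathbb R^n:\ \exists\,y\in\prod_lK_l,\ (a',y)\in S\Big\},
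$$
where the $K_l$ are closed convex cones and $S$ is convex and semialgebraic with coefficients in $C$. Suppose that some point of $S$ has $y_l\in\operatorname{int}K_l$ for all $l$. Suppose also that the normal cone $N$ of $\Gamma'$ at a point $a\in\Gamma'$ is generated by vectors $v^j$, $j\in W$, with $v^j_j\ne0$ and $v^j_i=0$ for $i>j$.

Then one can choose a chain of faces of each $K_l^\circ$ with the following property. If the linear spans of these faces are defined over a real closed field $R$ with $C(a)\subseteq R\subseteq\mathbb R$, then all ratios $v^j_i/v^j_j$ lie in $R$.

*Proof.* The convex cone
$$
T=\{(v,\mu):\ \langle v,a'-a\rangle\le\langle\mu,y\rangle\ \ \forall(a',y)\in S\}
$$
is semialgebraic over $C(a)$. By Lagrange duality under Slater's condition, $v\in N$ if and only if $(v,\mu)\in T$ for some $\mu\in\prod_lK_l^\circ$. Choose such a multiplier $\mu^j$ for each $v^j$. For $j\le p$ in $W$, define
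$$
(v^{j,p},\mu^{j,p})=(v^p,\mu^p)+\sum_{j'\in W,\ j'\ge j}(v^{j'},\mu^{j'})\in T .
$$
Let $\Phi_l^j$ be the smallest face of $K_l^\circ$ that contains $\mu_l^{j'}$ for all $j'\ge j$. For each $l$ these faces form a chain. A face contains a positive combination of points of the cone exactly when it contains each of them. Hence $\mu_l^{j,p}$ lies in the relative interior of $\Phi_l^j$.

Let $R$ be as in the statement. Points with coordinates in $R$ are dense in the span of $\Phi_l^j$. So $\mu_l^{j,p}$ is a convex combination of finitely many such points of $\Phi_l^j$. Let $Q_l\subseteq K_l^\circ$ be the polyhedral cone generated by these points, over all $j$ and $p$. By the Tarski–Seidenberg theorem, the convex cone
$$
N'=\Big\{v:\ \exists\,\mu\in\prod_lQ_l,\ (v,\mu)\in T\Big\}
$$
is semialgebraic over $R$. It lies in $N$ and contains every $v^{j,p}$.

The $v^j$ are linearly independent. Put $V_j=\operatorname{span}\{v^p:p\ge j\}$, and note that the vectors $v^{j,p}$, $p\ge j$, form another basis of $V_j$. We show by induction that every $V_j$ is defined over $R$. The space $V_{d+1}=\operatorname{span}N'$ is semialgebraic over $R$, so it has a basis over $R$ by Tarski's transfer principle.

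Suppose that $V_j$ has a basis over $R$ and that $j<d+m$. In the corresponding coordinates, $N'\cap V_j$ is described by signs of finitely many nonzero polynomials over $R$. Their product $f$ vanishes on the boundary of $N'\cap V_j$ in $V_j$.

The cone generated by the $v^{j+1,p}$ belongs to this boundary. Indeed, it lies in $N'$, and subtracting a positive multiple of $v^j$ from any of its points leaves $N$. This cone has nonempty interior in the hyperplane $V_{j+1}$ of $V_j$. Thus the linear form defining $V_{j+1}$ divides $f$.

Normalize the linear forms dividing $f$ to have first nonzero coefficient one. They form a finite set that is semialgebraic over $R$, so their coefficients lie in $R$. This completes the induction.

Finally, triangularity gives $V_j\cap\{v:v_i=0\ \forall i>j\}=\mathbb Rv^j$. This line is therefore defined over $R$. ∎

### 4.2 Matching Bounds

**Theorem 1 (Exponential Cones).** Under Assumption 1, let $M_{\exp}$ be the least number of atoms in an exact formulation of $c$ whose atoms are all exponential cones. Then
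$$
\sum_{j\in W}(j-4)\ \le\ M_{\exp}\ \le\ \sum_{j\in W}(j+1).
$$

**Theorem 2 (Arbitrary Cones).** Under Assumption 1, every exact formulation of $c$ satisfies
$$
\sum_{l=1}^M\binom{q_l}{2}\ \ge\ \sum_{j\in W}(j-4).
$$
Conversely, for every $3\le q\le n$ there is an exact formulation with $O(n^2/q^2)$ atoms of dimension at most $q$.

*Proof of Theorems 1 and 2.* Take an exact formulation. Restrict it to $\ell\in[0,1]^n$ and $\alpha=1/2$, and substitute $a_i=w_i(\ell_i-1/2)$. It now represents
$$
\Gamma'=\Gamma\cap\{a:|a_i|\le w_i/2\ \ \forall i\}.
$$

*Slater's condition.* Replace each $K_l$ by its smallest face containing all feasible values of $y_l$. If this face has empty interior, restrict $y_l$ to its span. For each $l$, some feasible point now has $y_l\in\operatorname{int}K_l$. The average of these points satisfies Slater's condition.

Absorb all polyhedral atoms into $S$. The number and dimensions of the atoms have not increased. Proper faces of $K_{\exp}$ are polyhedral, so an exponential cone has either disappeared or remained unchanged.

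*The normal cone.* Apply Lemma 2 to the coefficients of $S$, and let $a$ be the common tie. By Lemma 1 and Proposition 1, the maximizer $u^j$ in $g_j(a)$ is unique. Hence $g_j$ has gradient
$$
v^j=(u^j_1,\dots,u^j_j,0,\dots,0)
$$
at $a$. All $g_j$ vanish at $a$ and are negative at $(-1,\dots,-1)$. So the $v^j$ generate the normal cone of $\Gamma$ at $a$. They also generate the normal cone of $\Gamma'$ at a small positive rational multiple of $a$, and we apply Proposition 2 there.

Consider the tuple
$$
\Theta=\big(\lambda_j(a_i-a_1)\big)_{j\in W,\ 2\le i<j}.
$$
By Proposition 1,
$$
\mathrm{ldim}(\Theta/C)=\Delta:=\sum_{j\in W}(j-2),\qquad \mathrm{td}(a,\lambda/C)=d+2m.
$$
The entries of $e^\Theta$ are the ratios $u^j_i/u^j_1$. By Proposition 2, they are algebraic over any real field that contains $C(a)$ and over which the spans of the chosen faces are defined.

*Arbitrary cones.* A chain of subspaces of $\mathbb R^q$ extends to a complete flag. By Gaussian elimination, the flag has an adapted basis whose $i$th vector has a one in a new pivot position and zeros in the $i-1$ earlier pivot positions. The chain is thus defined over a field generated by $\binom q2$ numbers. Applying (6) to $\Theta$ gives
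$$
d+\Delta\ \le\ \mathrm{td}(a,\lambda,e^\Theta/C)\ \le\ d+2m+\sum_l\binom{q_l}2 .
$$
Since $\Delta-2m=\sum_{j\in W}(j-4)$, this is the lower bound in Theorem 2.

*Exponential cones.* The extreme rays of $K_{\exp}^\circ$ are generated by $(0,-1,0)$, by $(0,0,-1)$, and by
$$
\big(e^s,(1-s)e^s,-1\big),\qquad s\in\mathbb R .
$$
The first two generate its only two-dimensional face. A chain contains at most one ray, so its spans are defined over $\mathbb Q(s,e^s)$ for a single $s$.

Consequently $e^\Theta$ is algebraic over $C(a,\mathbf s,e^{\mathbf s})$ for a tuple $\mathbf s$ of length at most $M$. Put $M'=\mathrm{ldim}(\mathbf s/C,\Theta)$. Adjoining $\mathbf s$ to $C(a,\lambda)$ raises the transcendence degree by at most $M'$. Adjoining $e^{\mathbf s}$ raises it by at most $M$. Applying (6) to $(\Theta,\mathbf s)$ gives
$$
d+\Delta+M'\ \le\ \mathrm{td}(a,\lambda,\mathbf s,e^{\mathbf s},e^\Theta/C)\ \le\ d+2m+M'+M .
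$$
Hence $M\ge\Delta-2m$, which is the lower bound in Theorem 1.

*Upper bounds.* Formulation (3) proves the upper bound in Theorem 1 and the case $q=3$ of Theorem 2. For $q\ge4$, split $\{1,\dots,n\}$ and $W$ into $O(n/q)$ blocks of size at most $p=\lfloor q/4\rfloor$. For each pair of blocks $I,J$, use the atom
$$
\Big\{\big((a_i)_{i\in I},(\omega_j,\nu_j,\tau_{Ij})_{j\in J}\big):\ \sum_{i\in I,\ i<j}\psi(a_i+\omega_j,\nu_j)\le\tau_{Ij}\ \ \forall j\in J\Big\}.
$$
It is a closed convex cone of dimension at most $4p$. In constraint (3) for neighborhood $j$, set $\nu_j=\nu$ and $\omega_j=\eta_1-\eta_2-\kappa$, and replace the first sum by $\sum_I\tau_{Ij}$. At most $2n$ exponential cones remain. Grouped into products of at most $p$ factors, they form $O(n/q)$ further atoms. ∎

**Corollary 1 (Asymptotic Size).** Let the observations be distinct, the weights positive and $r>0$ rational, and let $n\to\infty$.

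(i) Suppose that $r$ is fixed and $k/n\to\rho\in(0,1)$. Let $\rho_-<\rho_+$ solve $\mathrm{kl}(\rho,\rho_\pm)=r$. Then
$$
M_{\exp}\sim\tfrac12(\rho_+^2-\rho_-^2)\,n^2 .
$$
Uniformly over $3\le q\le n$, the least number of atoms of dimension at most $q$ in an exact formulation is $\Theta(n^2/q^2)$.

(ii) Suppose that $k/n\to0$, $nr\ge1$ and $nr/k\to0$. Then
$$
M_{\exp}\sim\sqrt{8nr}\;k^{3/2}.
$$

*Proof.* In case (i), formula (2) puts the endpoints of $W$ at $(\rho_\pm+o(1))n$. In case (ii), it gives $nr^j=(1+o(1))(j-k)^2/(2k)$ whenever $|j-k|=o(k)$. The endpoints are then $k\pm(1+o(1))\sqrt{2knr}$. In both cases Assumption 1 holds for large $n$, and the theorems apply. ∎

**Remark 1.** For $k=\lfloor n/2\rfloor$, part (i) gives $M_{\exp}\sim\frac12\sqrt{1-e^{-2r}}\,n^2$. Part (ii) covers the statistically consistent calibration of Bertsimas and Van Parys for a fixed disappointment $b$. There one takes $k=\lceil n^\delta\rceil$ with $1/2<\delta<1$ and $nr\sim\log(n/b)$. The optimal size is superlinear as soon as $\delta\ge2/3$.

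## 5 Approximate Formulations

Any budget that is at least $c$ inherits its bootstrap guarantee. If a slightly larger budget is acceptable, the neighborhoods can share their work after all. The construction in Appendix B.3 combines dyadic intervals and geometric rank groups, both standard devices, with majorization.

**Theorem 3 (Conservative Approximation).** Let Assumption 1 hold, let $w_i=1$ for all $i$, and let $0<\varepsilon\le1$. There is a convex nondecreasing function $\tilde c$ with
$$
c(\ell)\le\tilde c(\ell)\le c(\ell)+\varepsilon\sqrt{2nr/k}\qquad\text{for all }\ell\in[0,1]^n .
$$
It is the optimal value of a minimization problem with linear and exponential cone constraints, in which $\ell$ enters linearly. The problem has $O(\varepsilon^{-1}n\log^2n)$ variables, constraints and nonzero coefficients.

## Appendix A Transcendence

For $X\subseteq\mathbb R$, the exponential algebraic closure $\mathrm{ecl}(X)$ consists of the coordinates of nonsingular real solutions of square systems of exponential polynomial equations over $X$.

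**Theorem 4 (Ax 1971; Kirby 2010, Theorems 1.1 and 1.2, Lemma 3.3 and Remark 3.4).** The operator $\mathrm{ecl}$ is a pregeometry on $\mathbb R$. Its closed sets are fields closed under $\exp$, and the closure of a countable set is countable. If $C$ is closed and $\xi$ is a finite real tuple, then
$$
\mathrm{td}(\xi,e^\xi/C)\ge\mathrm{ldim}(\xi/C)+\dim_{\mathrm{ecl}}(\xi/C).
$$

To obtain Lemma 2, let $C$ be the closure of the given set. By countability we can choose $a=(a_1,\dots,a_d)$ with $a_i\notin\mathrm{ecl}(C,a_1,\dots,a_{i-1})$. Theorem 4, applied to $(a,\xi)$, gives
$$
\mathrm{td}(a,\xi,e^a,e^\xi/C)\ge\mathrm{ldim}(\xi/C)+\mathrm{ldim}(a/C,\xi)+d .
$$
Adjoining $e^a$ to $C(a,\xi,e^\xi)$ raises the transcendence degree by at most $\mathrm{ldim}(a/C,\xi)$. This proves (6). The same step appears in Bays, Kirby and Wilkie (2010, Section 4).

We also use two elementary facts about fields $F\subseteq G\subseteq\mathbb R$.

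- Distinct monomials with rational exponents, in positive numbers that are algebraically independent over $F$, are linearly independent over $F$.
- If $\mathrm{td}(G/F)$ is finite, the derivations $G\to\mathbb R$ that vanish on $F$ form a real vector space of that dimension. They vanish on every element algebraic over $F$.

## Appendix B Proofs

### B.1 Proof of Lemma 1

Put $a_i=0$ for $i>j$, which does not affect $g_j$. Slater's condition gives $\nu\ge0$ such that every maximizer $u$ in $g_j(a)$ maximizes $\langle a,u\rangle-\nu H(u)$ over $\mathcal P_j$ and satisfies $\nu(H(u)-t)=0$.

Suppose that $\nu=0$. Moving mass among the first $j-1$ coordinates preserves $\mathcal P_j$, and their coefficients are distinct. So at most one of these coordinates is positive. Two coordinates then carry mass at least $k$. The log-sum inequality gives $r\ge\mathrm{kl}(k/n,2/n)$, contrary to Assumption 1.

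Hence $\nu>0$ and $H(u)=t$. Put $\lambda=1/\nu$. The maximizer is unique because $H$ is strictly convex. It is strictly positive because $\mathcal P_j$ contains a strictly positive vector and $u\log u$ has slope $-\infty$ at zero.

Cut $\{1,\dots,n\}$ before $j$ if $\sum_{i<j}u_i=k-1$, and after $j$ if $\sum_{i\le j}u_i=k$. The resulting blocks $B$ have masses $m_B$ equal to
$$
(n),\qquad(k,\ n-k),\qquad(k-1,\ n-k+1)\qquad\text{or}\qquad(k-1,\ 1,\ n-k).
$$
The optimality conditions give $u_i=m_Bx_i/\sum_{i'\in B}x_{i'}$ for $i\in B$. Define
$$
P(X)=\prod_B\Big(\frac1{m_B}\sum_{i\in B}X_i\Big)^{m_B},\qquad\text{with }X_i=1\text{ for }i>j .
$$
This yields the list (5) and the formula for $u_i$ in (4). Finally, $\langle a,u\rangle=g_j(a)=0$, and so
$$
t=H(u)=\lambda\langle a,u\rangle-\log P(x)=-\log P(x).\qquad∎
$$

### B.2 Proof of Proposition 1

For $d\le j\le d+m$, define a rational vector space $E_j$ and a field $F_j\supseteq E_j$ by
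$$
E_j=C+\operatorname{span}_{\mathbb Q}\{\lambda_pa_i:\ d<p\le j,\ i\le p\},
$$
$$
F_j=C\big(a_1,\dots,a_j,\ \lambda_{d+1},\dots,\lambda_j,\ \exp(E_j)\big).
$$
We prove three statements by induction on $j$.

**(a)** The numbers $a_1,\dots,a_j,\lambda_{d+1},\dots,\lambda_j$ are algebraically independent over $C$.

**(b)** $\mathrm{td}(F_j/C)\le d+\mathrm{ldim}(E_j/C)$.

**(c)** If $j>d$, then $\mathrm{td}(e^{\lambda_ja_1},\dots,e^{\lambda_ja_j}/F_{j-1})=j-1$.

For $j=d$, statement (a) is (6) with the empty tuple, and (b) is clear.

Let $j>d$, and write $E=E_{j-1}$ and $F=F_{j-1}$. Apply (6) to a basis of $E$ modulo $C$ together with an arbitrary finite tuple $\xi$. Subtracting (b) gives
$$
\mathrm{td}(\xi,e^\xi/F)\ge\mathrm{ldim}(\xi/E). \tag{7}
$$
This is the kind of inequality that defines strong extensions in Kirby (2010, Section 5).

By (a), the numbers $a_1,\dots,a_{j-1}$ are distinct. Lemma 1 therefore provides $\lambda=\lambda_j$, $x$, $u$ and $P=\sum_\gamma p_\gamma X^\gamma$, with all $p_\gamma$ positive and rational. Put
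$$
b_\gamma=\sum_{i\le j}\gamma_ia_i,\qquad A=\operatorname{span}_{\mathbb Q}\{b_\gamma\}.
$$
Each polynomial in (5) has positive degree in both $Z$ and $X_j$. Consequently
$$
a_i-a_1\in A\quad(i<j),\qquad a_j\in A+\mathbb Qa_1,\qquad\dim_{\mathbb Q}A\ge j-2\ge2. \tag{8}
$$

**Step 1: $\lambda A\not\subseteq E$.**

Suppose otherwise. Then $f_i=\lambda(a_i-a_1)$ lies in $E$ for every $i<j$. If $j=d+1$, then $E=C$ and $(a_3-a_1)/(a_2-a_1)\in C$, contradicting (a). So let $j>d+1$, and mark the objects of neighborhood $j-1$ with a tilde.

By (a), we may treat the earlier $a_i$ and $\lambda_p$ as indeterminates. An element of $E$ is a constant plus $\sum_{d<p<j}\lambda_pL_p$, where $L_p$ is a rational linear form in $a_1,\dots,a_p$. The identity $f_2(a_3-a_1)=f_3(a_2-a_1)$ shows that $a_2-a_1$ divides $f_2$. Hence $\lambda$ is a rational linear combination of the earlier $\lambda_p$.

The monomial $\lambda_pa_{j-1}$ occurs in $E$ only for $p=j-1$. Thus $f_{j-1}\in E$ forces $\lambda=\sigma\tilde\lambda$ with a rational $\sigma>0$. It follows that $\lambda a_1\in E$, and then $\lambda a_j\in E$ by (8). Write
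$$
\lambda a_j=\zeta+\tilde\lambda\sum_{i<j}\beta_ia_i,\qquad\zeta\in E_{j-2},\quad\beta_i\in\mathbb Q .
$$
Then
$$
x_i=\tilde x_i^{\,\sigma}\quad(i<j),\qquad x_j=e^\zeta\prod_{i<j}\tilde x_i^{\,\beta_i},\qquad e^\zeta\in F_{j-2}.
$$

Consider the derivations $\partial$ over $F_{j-2}$ of the field generated by $F_{j-2}$ and all rational powers of the $\tilde x_i$. By (c), the vectors $(\partial\tilde x_i/\tilde x_i)_{i<j}$ fill a hyperplane of $\mathbb R^{j-1}$. Differentiate $\tilde P(\tilde x)=e^{-t}$ and $P(x)=e^{-t}$. By (4), both $(\tilde u_i)_{i<j}$ and $(\sigma u_i+\beta_iu_j)_{i<j}$ are orthogonal to this hyperplane. So for some real $\omega$,
$$
\sigma u_i+\beta_iu_j=\omega\tilde u_i\qquad(i<j). \tag{9}
$$
Multiply (9) by $a_i$, sum over $i<j$, and use the last equation of (4) for both neighborhoods. This gives $\sigma a_j=\sum_{i<j}\beta_ia_i$. Hence $\zeta=0$.

For $i\le j-2$, the entries $u_i$ are proportional to $\tilde x_i^{\,\sigma}$ and the entries $\tilde u_i$ to $\tilde x_i$. So (9) reads
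$$
\beta_i=\omega_1\tilde x_i-\omega_2\tilde x_i^{\,\sigma}\qquad(i\le j-2), \tag{10}
$$
with $\omega_1\in\mathbb R$ and $\omega_2>0$ independent of $i$. The equation $\tilde P(\tilde x)=e^{-t}$ makes $\tilde x_{j-1}$ algebraic over $C(\tilde x_1,\dots,\tilde x_{j-2})$. By (c), the numbers $\tilde x_1,\dots,\tilde x_{j-2}$ are therefore algebraically independent over $F_{j-2}$. There are at least $d\ge3$ of them.

Suppose that $\sigma\ne1$. By (10), the determinant with rows $(\beta_i,\tilde x_i,\tilde x_i^{\,\sigma})$ vanishes for any three indices $i\le j-2$. Its six monomials are distinct, so all these $\beta_i$ are zero. Then (10) makes $\tilde x_i^{\,\sigma-1}$ independent of $i$, which is impossible.

Thus $\sigma=1$. Since $\tilde x_1/\tilde x_2$ is irrational, (10) forces $\omega_1=\omega_2$ and $\beta_i=0$ for $i\le j-2$. With $\chi=\tilde x_{j-1}$, we now have
$$
x_i=\tilde x_i\quad(i<j),\qquad x_j=\chi^{\beta_{j-1}}.
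$$

Put $\tilde Z=\sum_{i\le j-2}\tilde x_i$. This number is transcendental over $C$. The field $\mathbb Q(\tilde Z,\chi)$ also contains $\tilde P(\tilde x)=e^{-t}$, which lies in $C$ and is transcendental over $\mathbb Q$. Hence $\tilde Z$ and $\chi$ are algebraically independent over $\mathbb Q$.

Both sides of $\tilde P(\tilde x)=P(x)$ are polynomials in $\tilde Z$ with coefficients algebraic over $\mathbb Q(\chi)$. They must therefore be the same polynomial. By (5), each has a single root, as listed below.

| Degree in $\tilde Z$ | Root of $\tilde P$ | Root of $P$ |
|---|---|---|
| $n$ | $-(\chi+1+n-j)$ | $-(\chi+x_j+n-j)$ |
| $k$ | $-\chi$ | $-(\chi+x_j)$ |
| $k-1$ | $0$ | $-\chi$ |

The three degrees are distinct, and $\chi,x_j>0$. Only the first row is possible, with $x_j=1$. Then (4) gives $u_i=\tilde u_i$ for all $i<j$. But $u\in\mathcal P_j$ and $\tilde u\in\mathcal P_{j-1}$, so
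$$
\sum_{i<j}u_i\le k-1<k\le\sum_{i<j}\tilde u_i .
$$
This contradiction completes Step 1.

**Step 2: the field $G=F(\exp(\lambda A))$ contains $a_j$, and $\lambda$ is transcendental over $G$.**

Let $D=\mathrm{ldim}(\lambda A/E)$, which is positive by Step 1. Choose $\xi_1,\dots,\xi_D\in\lambda A$ forming a basis modulo $E$. Each term $p_\gamma e^{\lambda b_\gamma}$ of $P(x)$ is a positive element of $F$ times a monomial with rational exponents in the $e^{\xi_i}$. At least one of these monomials is nonconstant, and positive coefficients cannot cancel. The equation $P(x)=e^{-t}$ therefore gives $\mathrm{td}(G/F)\le D-1$.

By (4), we have $u_i=e^t\sum_\gamma\gamma_ip_\gamma e^{\lambda b_\gamma}\in G$ for $i\le j$. Hence $a_j=-\sum_{i<j}a_iu_i/u_j$ lies in $G$. It follows that $\xi$ and $e^\xi$ lie in $G(\lambda)$, and (7) gives $\mathrm{td}(G(\lambda)/F)\ge D$.

So $\mathrm{td}(G/F)=D-1$ and $\lambda$ is transcendental over $G$. Both $A$ and $E$ lie in $G$, which implies $\lambda A\cap E=\{0\}$. Therefore $D=\dim_{\mathbb Q}A\ge2$.

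**Step 3: $a_j$ is transcendental over $F$.**

Suppose not. Then every derivation $\partial$ of $G$ over $F$ vanishes on $A$. Let $\mathcal L$ be the $D$-dimensional real space of $\mathbb Q$-linear maps $A\to\mathbb R$. A derivation is determined by the element
$$
h(b)=\partial(e^{\lambda b})/e^{\lambda b}
$$
of $\mathcal L$. By Step 2, these elements form a hyperplane $\mathcal L_0\subset\mathcal L$.

Put $\pi_\gamma=p_\gamma e^{\lambda b_\gamma}>0$. Equations (4) give
$$
\sum_\gamma\pi_\gamma=e^{-t},\qquad\sum_\gamma\pi_\gamma b_\gamma=0 .
$$
Differentiating them shows that every $h\in\mathcal L_0$ satisfies
$$
\sum_\gamma\pi_\gamma h(b_\gamma)=0,\qquad\sum_\gamma\pi_\gamma b_\gamma h(b_\gamma)=0. \tag{11}
$$
The inclusion map $h(b)=b$ violates the second equation, so it lies outside $\mathcal L_0$. It satisfies the first equation, which therefore holds on all of $\mathcal L$.

Apply the first equation of (11) to a rational-valued $h'\in\mathcal L$, and differentiate it. This gives
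$$
\sum_\gamma\pi_\gamma h(b_\gamma)h'(b_\gamma)=0\qquad\text{for all }h\in\mathcal L_0 .
$$
Rational-valued maps span $\mathcal L$, so we may take $h'=h$. Then $h(b_\gamma)=0$ for all $\gamma$, that is, $h=0$. Thus $\mathcal L_0=\{0\}$, contradicting $D\ge2$.

**Step 4: closing the induction.**

Steps 2 and 3 give (a), and hence $\mathrm{ldim}(E_j/E)=j$. The field $F_j$ is algebraic over an extension of $G(\lambda)$ by $j-D$ exponentials. So $\mathrm{td}(F_j/F)\le j$, which gives (b).

By (7), we also have $\mathrm{td}(F_j/F)\ge j$. Since $a_j\in F(x)$, the field $F_j$ is algebraic over $F(x,\lambda)$. Therefore $\mathrm{td}(x/F)\ge j-1$. The equation $P(x)=e^{-t}$ gives the reverse inequality and proves (c). ∎

### B.3 Proof of Theorem 3

Write $\Sigma_f(s)$ for the sum of the $s$ largest entries of a vector $f$. We use the following fact (Marshall, Olkin and Arnold 2011, Chapter 3). If $\Sigma_f\le\Sigma_{f'}$ pointwise, then $\varphi(f)\le\varphi(f')$ for every symmetric, convex and nondecreasing function $\varphi$. With unit weights, $c^j$ is sublinear, nondecreasing, and symmetric in its first $j-1$ arguments.

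*Summaries.* Let $I\subseteq\{1,\dots,n\}$ be a dyadic interval of length $p$. Choose integers $0=s_0<\dots<s_h=p$ such that each gap $n_g=s_g-s_{g-1}$ either equals one or is at most $\varepsilon\min(s_{g-1},p-s_g)$. We can take $h=O(\varepsilon^{-1}\log n)$. For $p\ge2$, advance from $s$ by $\max(1,\lfloor\varepsilon s\rfloor)$, stop at $p/2$, and reflect.

A *summary* of $\ell_I=(\ell_i)_{i\in I}$ is a vector $f$ that takes values $f_1\ge\dots\ge f_h$ with multiplicities $n_1,\dots,n_h$ and satisfies $\Sigma_f\ge\Sigma_{\ell_I}$. The function $\Sigma_f$ is the minimum of $h$ affine functions with slopes $f_g$. The last condition is therefore equivalent to
$$
\sum_{i\in I}(\ell_i-f_g)_+\le\sum_{g'<g}n_{g'}(f_{g'}-f_g),\qquad g=1,\dots,h .
$$
These constraints have a linear formulation of size $O(ph)$. Over all dyadic intervals the size is $O(\varepsilon^{-1}n\log^2n)$.

*The program.* For $j\in W$, split $\{1,\dots,j-1\}$ into $O(\log n)$ dyadic intervals. Obtain $\ell^{(j)}$ from $\ell$ by replacing each of them with its summary. Let $\tilde c(\ell)$ be the infimum of $\alpha$ over all summaries with $c^j(\ell^{(j)})\le\alpha$ for every $j\in W$.

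After merging equal terms, (3) expresses each such constraint with $O(\varepsilon^{-1}\log^2n)$ exponential cones. This proves the size bound. The function $\tilde c$ is convex. It is nondecreasing because a summary remains valid when losses decrease. The majorization fact gives $\tilde c\ge c$.

*The error.* Let $\bar\ell_I$ be the mean of $\ell_I$. Let $\hat\ell_I$ be the decreasingly sorted vector $\ell_I$, averaged within each rank group $(s_{g-1},s_g]$. We claim that
$$
f=\hat\ell_I+\varepsilon(\hat\ell_I-\bar\ell_I\mathbf 1)
$$
is a summary.

The function $\Lambda(s)=\Sigma_{\ell_I}(s)-s\bar\ell_I$ is concave and vanishes at $0$ and $p$. For an integer $s$ strictly between $s_{g-1}$ and $s_g$, concavity gives
$$
\Lambda(s)\le\min\Big\{\frac{s}{s_{g-1}}\Lambda(s_{g-1}),\ \frac{p-s}{p-s_g}\Lambda(s_g)\Big\}\le(1+\varepsilon)\min\{\Lambda(s_{g-1}),\Lambda(s_g)\}.
$$
Thus $\Lambda\le(1+\varepsilon)\hat\Lambda$, where $\hat\Lambda$ interpolates $\Lambda$ linearly between the $s_g$. Since $\Sigma_f(s)=s\bar\ell_I+(1+\varepsilon)\hat\Lambda(s)$, the claim follows.

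Let $\ell\in[0,1]^n$. With these summaries, $\ell^{(j)}=\hat\ell+\varepsilon v$. Here $\hat\ell$ is obtained from $\ell$ by sorting and averaging within the intervals, so $c^j(\hat\ell)\le c^j(\ell)$. The vector $v\in[-1,1]^n$ is supported on $\{1,\dots,j-1\}$ and sums to zero.

Take $u\in\mathcal U_j$ and put $\mu=\sum_{i<j}u_i\le k$. If $\mu>0$, the chain rule shows that $(u_i/\mu)_{i<j}$ has relative entropy at most $t/\mu$ from the uniform distribution. Pinsker's inequality gives $\sum_{i<j}v_iu_i\le\sqrt{2\mu t}$, which also holds for $\mu=0$.

The denominator in (1) is at least $k$, so $c^j(v)\le\sqrt{2t/k}$. By sublinearity,
$$
c^j(\ell^{(j)})\le c^j(\ell)+\varepsilon\sqrt{2t/k}\qquad\text{for every }j\in W.\qquad∎
$$
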